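# AMBIGUOUS REGRET AND RISK THROUGH SUPPORTING LINES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rockafellar determined the conjugates, on $\mathcal L^2$, of the regret and risk quantifiers generated by expected regret under stochastic ambiguity. This note gives a short, elementary proof of his theorem under the same assumptions of convexity, lower semicontinuity, monotonicity, normalization and aversity. It needs neither the conjugacy theory of integral functionals nor the earlier theorem that derives risk from regret. The proof also shows that the closure operation can be left out of the representation of risk. An example shows that it cannot always be left out of the conjugates.

**Keywords:** *risk quantification, regret quantification, stochastic ambiguity, optimized certainty equivalents, convex analysis, duality*

## 1 Regret under ambiguity

A decision maker who distrusts a probability model may compute the expected regret of a loss under many models, discount each result by the implausibility of its model, and keep the worst. Such preferences were axiomatized, in utility form, by Maccheroni, Marinacci and Rustichini [4]. If part of the loss can be paid off in advance, optimizing that payment turns regret into risk, as in the optimized certainty equivalent of Ben-Tal and Teboulle [2]. Rockafellar [8, Theorem 5] dualized the combination of these two operations, and his theorem is our subject.

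How much theory does it require? The proof in [8] applies the conjugacy theorem for integral functionals [6] twice, to a perspective function and to its closure, and reconciles the answers through a recession function. It then quotes the theorem that regret generates a lower semicontinuous risk quantifier, with the optimal payment attained. That theorem is due to Rockafellar and Uryasev [10]. It was freed of an extra hypothesis by Rockafellar and Royset [9], and the surrounding theory has recently been extended in [3].

Here both imported theorems are replaced by short arguments with lines in the plane. In Section 2, finitely many lines below the regret function supply explicit dual variables. In Section 3, the slope of one supporting line supplies the optimal payment and the dual formula for risk together. Lower semicontinuity of the risk quantifier then comes out as a consequence. Section 4 assembles the full theorem.

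Two earlier results are close to it. Owari [5, Corollary 3.2] computed the conjugate of ambiguous regret on $\mathcal L^\infty$, even for random integrands, under integrability conditions and weak compactness of the level sets of the penalty. Bartl, Drapeau and Tangpi [1, Theorem 3.4] represented the associated risk without any reference measure, for bounded losses and a finite regret function bounded from below. The theorem in [8] allows unbounded losses and infinite regret, and it assumes no compactness. The devices we use are classical and are credited where they occur. Our contribution is the proof obtained by combining them.

We work in $\mathcal L^2=\mathcal L^2(\Omega,\mathcal F,P_0)$ over an arbitrary probability space, with inner product $E[XQ]$, and put

$$\mathcal L^2_+=\{Q\in\mathcal L^2\mid Q\ge0\},\qquad \mathcal P_0=\{Q\in\mathcal L^2_+\mid E[Q]=1\}. \tag{1.1}$$

For a function $f$ on $\mathbb R$, $\mathbb R^2$ or $\mathcal L^2$, the conjugate is $f^*(q)=\sup_x\{\langle x,q\rangle-f(x)\}$, the lower semicontinuous hull is $\operatorname{cl}f$, and $\operatorname{dom}f=\{x\mid f(x)<\infty\}$. Apart from monotone convergence, two textbook facts will be used.

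- A convex set in the plane has a supporting line at each of its boundary points.
- (Fenchel–Moreau.) If $f\not\equiv\infty$ is convex and has a continuous affine minorant, then $f^{**}=\operatorname{cl}f$.

## 2 Where does the dual of regret come from?

The conditions imposed in [8] on an averse *risk quantifier* $\mathcal R:\mathcal L^2\to(-\infty,\infty]$ are

$$\begin{array}{ll}
(R1)\text{–}(R3) & \mathcal R \text{ is lower semicontinuous, convex and nondecreasing},\\
(R4) & \mathcal R(C)=C \text{ for constants } C,\\
(R4') & \mathcal R(X)>E[X] \text{ for nonconstant } X.
\end{array} \tag{2.1}$$

Those on an averse *regret quantifier* $\mathcal V:\mathcal L^2\to(-\infty,\infty]$ are

$$\begin{array}{ll}
(V1)\text{–}(V3) & \mathcal V \text{ is lower semicontinuous, convex and nondecreasing},\\
(V4) & \mathcal V(0)=0,\\
(V4') & \mathcal V(X)>E[X] \text{ for } X\ne0.
\end{array} \tag{2.2}$$

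Their scalar versions, for a *regret function* $v:\mathbb R\to(-\infty,\infty]$, are[^1]

$$\begin{array}{ll}
(v1)\text{–}(v3) & v \text{ is lower semicontinuous, convex and nondecreasing},\\
(v4) & v(0)=0,\\
(v4') & v(x)>x \text{ for } x\ne0.
\end{array} \tag{2.3}$$

Fix $\bar{\mathcal R}$ satisfying (2.1) and $v$ satisfying (2.3). Let $\bar{\mathcal J}=\bar{\mathcal R}^*$, $\bar{\mathcal Q}=\operatorname{dom}\bar{\mathcal J}$ and $k=v^*$. Then

$$\bar{\mathcal J}\ge0,\qquad \bar{\mathcal J}(1)=0,\qquad k(1)=0,\qquad \bar{\mathcal Q}\subset\mathcal P_0. \tag{2.4}$$

The first three relations hold because $\bar{\mathcal R}(X)\ge E[X]$ and $v(x)\ge x$, with equality at $0$. For the last, test the supremum defining $\bar{\mathcal J}(\bar Q)$ at constants $C$ and at $-n\mathbf 1_{\{\bar Q<0\}}$. This gives the lower bounds $C(E[\bar Q]-1)$ and $nE[\max\{0,-\bar Q\}]$, which stay bounded above only if $\bar Q\in\mathcal P_0$.

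The *ambiguous expected regret* of $X\in\mathcal L^2$ is[^2]

$$\mathcal V(X)=\bar{\mathcal R}(v(X))=\sup_{\bar Q\in\bar{\mathcal Q}}\{E[v(X)\bar Q]-\bar{\mathcal J}(\bar Q)\}. \tag{2.5}$$

From (2.4) and the choice $\bar Q=1$ we have

$$\mathcal V(0)=0,\qquad \mathcal V(X)\ge E[v(X)]>E[X]\ \text{ for } X\neq0. \tag{2.6}$$

The dual of $\mathcal V$ is expressed in [8] through the closure of the perspective function

$$\bar k(\bar q,q)=\begin{cases}\bar q\,k(q/\bar q)&\text{if }\bar q>0,\\ 0&\text{if }\bar q=q=0,\\ \infty&\text{otherwise.}\end{cases} \tag{2.7}$$

Like Owari [5, Section 2.3], we work with the classical description of this closure as a supremum (see [7, §13]):

$$h(\bar q,q)=\sup_{x\in\operatorname{dom}v}\{xq-v(x)\bar q\}\ \text{ for }\bar q\ge0,\qquad h(\bar q,q)=\infty\ \text{ for }\bar q<0. \tag{2.8}$$

By its form, $h$ is sublinear and lower semicontinuous. Taking $x=0$ shows that $h\ge0$, and letting $x\to-\infty$ shows that $h(\bar q,q)=\infty$ when $q<0$. Moreover $h\le\bar k$, with equality when $\bar q\ne0$, and for $t>0$

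$$\bar k(t,q+t)=h(t,q+t)\le h(0,q)+h(t,t)=h(0,q).$$

Letting $t\downarrow0$ confirms that $h=\operatorname{cl}\bar k$. The dual functional of [8] is therefore

$$\mathcal K_0(Q)=\inf_{\bar Q\in\bar{\mathcal Q}}\{E[h(\bar Q,Q)]+\bar{\mathcal J}(\bar Q)\}. \tag{2.9}$$

To recover $\mathcal V(X)$ from $\mathcal K_0$, one would like to take $Q=v'(X)\bar Q$. But the derivative need not exist, and the product need not lie in $\mathcal L^2$. Both obstacles disappear when $v$ is approximated by maxima of finitely many affine functions, a device familiar from lower semicontinuity proofs in the calculus of variations.

**Theorem 1: regret from finitely many slopes.** *Let $\bar{\mathcal R}$ satisfy (2.1) and $v$ satisfy (2.3). Then $\mathcal K_0$ is convex and nonnegative, vanishes at $1$, equals $\infty$ outside $\mathcal L^2_+$, and has $\mathcal K_0^*=\mathcal V$.*

**Proof.** The expression minimized in (2.9) is jointly convex in $(\bar Q,Q)$, so $\mathcal K_0$ is convex. The next three assertions follow from (2.4) and the properties of $h$ just noted.

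To prove $\mathcal K_0^*(X)\le\mathcal V(X)$, we may suppose $\mathcal V(X)<\infty$. Then $X\in\operatorname{dom}v$ almost surely by (2.6). Hence (2.8) gives $XQ\le v(X)\bar Q+h(\bar Q,Q)$ for all $Q\in\mathcal L^2$ and $\bar Q\in\bar{\mathcal Q}$. Taking expectations, as in [5, Lemma 2.5], we get

$$E[XQ]\le\mathcal V(X)+\bar{\mathcal J}(\bar Q)+E[h(\bar Q,Q)].$$

The infimum over $\bar Q$ yields $E[XQ]\le \mathcal V(X)+\mathcal K_0(Q)$, as required.

For the opposite inequality, choose $s_1=1,s_2,s_3,\ldots$ in $\operatorname{dom}k$ so that the points $(s_i,k(s_i))$ are dense in the graph of $k$, a subset of $\mathbb R^2$. Since $v=k^*$,

$$v_n(x):=\max_{i\le n}\{s_ix-k(s_i)\}\ \nearrow\ v(x)\quad\text{for every }x\in\mathbb R. \tag{2.10}$$

Fix $X\in\mathcal L^2$ and $\bar Q\in\bar{\mathcal Q}$. Let $S_n(\omega)$ be the first of $s_1,\dots,s_n$ that attains this maximum at $x=X(\omega)$. Then $S_n$ is measurable and takes finitely many values, so $S_n\bar Q\in\mathcal L^2$. Also $h(\bar Q,S_n\bar Q)=k(S_n)\bar Q$, both sides being $0$ where $\bar Q=0$. Therefore

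$$\mathcal K_0^*(X)\ \ge\ E[XS_n\bar Q]-E[k(S_n)\bar Q]-\bar{\mathcal J}(\bar Q)\ =\ E[v_n(X)\bar Q]-\bar{\mathcal J}(\bar Q).$$

As $v_1(X)\bar Q=X\bar Q$ is integrable, monotone convergence takes the right side to $E[v(X)\bar Q]-\bar{\mathcal J}(\bar Q)$. The supremum over $\bar Q$ gives $\mathcal K_0^*(X)\ge\mathcal V(X)$. □

## 3 Where does the optimal payment come from?

The risk associated with $\mathcal V$ is

$$\mathcal R(X)=\inf_{C\in\mathbb R}\{C+\mathcal V(X-C)\}. \tag{3.1}$$

Computing $\mathcal R^*$ from this formula is easy. Returning from $\mathcal R^*$ to $\mathcal R$, however, requires knowing that $\mathcal R$ is lower semicontinuous, and for that [8] relies on [9, 10].

We start from the dual side instead, where $C$ is a Lagrange multiplier for the single constraint $E[Q]=1$. This view of $C$ appears in Ben-Tal and Teboulle [2] for expected utility. See also Sun, Yang, Yao and Zhang [11] on the relation between risk and regret envelopes. The usual geometric construction of a multiplier takes place here in the plane, and it asks for no semicontinuity. Aversity at the two constants $\pm1$ serves as the constraint qualification.

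**Theorem 2: risk from one supporting line.** *Let $\mathcal G:\mathcal L^2\to[0,\infty]$ be convex, with $\mathcal G^*(1)>1$ and $\mathcal G^*(-1)>-1$. Then for every $X\in\mathcal L^2$,*

$$\min_{C\in\mathbb R}\{C+\mathcal G^*(X-C)\}=\sup_{E[Q]=1}\{E[XQ]-\mathcal G(Q)\}, \tag{3.2}$$

*where the minimum is attained and the common value may be $\infty$.*

**Proof.** Consider the convex set

$$A=\{(t,r)\in\mathbb R^2\mid t=E[Q]\text{ and } r\le E[XQ]-\mathcal G(Q)\text{ for some }Q\in\operatorname{dom}\mathcal G\}.$$

The right side of (3.2) is $\rho=\sup\{r\mid(1,r)\in A\}$, and for every $C$

$$C+\mathcal G^*(X-C)=\sup_{(t,r)\in A}\{r-C(t-1)\}\ \ge\ \rho. \tag{3.3}$$

If $\rho=\infty$, every $C$ gives equality, so suppose $\rho<\infty$.

Since $\mathcal G^*(1)>1$, some $Q$ has $E[Q]>1+\mathcal G(Q)\ge1$. Since $\mathcal G^*(-1)>-1$, another has $E[Q]<1-\mathcal G(Q)\le1$. Thus $A$ has points strictly on both sides of the line $t=1$, and by convexity it meets that line. So $\rho$ is finite, $(1,\rho)$ is a boundary point of $A$, and a supporting line there cannot be vertical. Let $C$ be its slope. Because $A$ contains downward half-lines, it lies below the supporting line: $r\le\rho+C(t-1)$ on $A$. This $C$ gives equality in (3.3). □

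## 4 Risk versus regret

We can now read off Rockafellar's theorem [8, Theorem 5]. The statement includes the facts, presupposed there, that $\mathcal V$ and $\mathcal R$ are regret and risk quantifiers. The second equality in (4.2) is an addition, an $\mathcal L^2$ counterpart of [1, Theorem 3.4].

**Theorem 3: dualization of ambiguous regret and its risk.** *Let $\bar{\mathcal R}$ satisfy (2.1) and $v$ satisfy (2.3). Define $\mathcal V$ by (2.5) and $\mathcal R$ by (3.1). Then $\mathcal V$ satisfies (2.2) and*

$$\mathcal V(X)=\sup_{Q\in\mathcal L^2_+}\{E[XQ]-\mathcal K_0(Q)\},\qquad \mathcal K_0(Q)=\inf_{\bar Q\in\bar{\mathcal Q}}\{E[\operatorname{cl}\bar k(\bar Q,Q)]+\bar{\mathcal J}(\bar Q)\}. \tag{4.1}$$

*Here $\mathcal K_0$ is convex, and $\mathcal K=\mathcal V^*$ equals $\operatorname{cl}\mathcal K_0$. The infimum in (3.1) is attained, $\mathcal R$ satisfies (2.1), and*

$$\mathcal R(X)=\sup_{Q\in\mathcal P_0}\{E[XQ]-\mathcal K(Q)\}=\sup_{Q\in\mathcal P_0}\{E[XQ]-\mathcal K_0(Q)\}. \tag{4.2}$$

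*The conjugate of $\mathcal R$ is*

$$\mathcal J(Q)=\begin{cases}\mathcal K(Q)&\text{if }E[Q]=1,\\ \infty&\text{otherwise.}\end{cases} \tag{4.3}$$

**Proof.** Theorem 1 gives (4.1) and the convexity of $\mathcal K_0$, and Fenchel–Moreau gives $\mathcal K=\mathcal K_0^{**}=\operatorname{cl}\mathcal K_0$. Hence $\mathcal K$, like $\mathcal K_0$, is convex and nonnegative, vanishes at $1$, is infinite outside the closed set $\mathcal L^2_+$, and has conjugate $\mathcal V$.

By (2.6), Theorem 2 applies to both $\mathcal G=\mathcal K$ and $\mathcal G=\mathcal K_0$. This proves attainment and (4.2). The first equality in (4.2) says that $\mathcal R=\mathcal J^*$. Since $\mathcal J$ is convex, lower semicontinuous, nonnegative and zero at $1$, it follows that $\mathcal R^*=\mathcal J$.

It remains to check the axioms. Formulas (4.1) and (4.2) display $\mathcal V$ and $\mathcal R$ as suprema of continuous nondecreasing affine functionals, which gives (V1)–(V3) and (R1)–(R3). Conditions (V4) and (V4′) are in (2.6). Condition (R4) follows from (4.2) because $\min_{\mathcal P_0}\mathcal K=0$. Finally, if $X$ is nonconstant and $C$ attains the infimum in (3.1), then $\mathcal R(X)=C+\mathcal V(X-C)>E[X]$ by (2.6). This is (R4′). □

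The closure thus plays no part in the value of $\mathcal R$. Rockafellar suggested in [8] that additional assumptions might give $\mathcal K=\mathcal K_0$ outright. The following example shows that some additional assumption is necessary, even for equality on $\mathcal P_0$.

Take $\Omega=(0,1)$ with Lebesgue measure, write $m(Q)=\int_0^1\omega\,Q(\omega)\,d\omega$, and let

$$v(x)=\tfrac54\max\{0,x\},\qquad \bar{\mathcal Q}=\{\bar Q\in\mathcal P_0\mid m(\bar Q)\le\tfrac35\},\qquad \bar{\mathcal R}(X)=\sup_{\bar Q\in\bar{\mathcal Q}}E[X\bar Q]. \tag{4.4}$$

The set $\bar{\mathcal Q}$ is closed and convex and contains $1$, so $\bar{\mathcal J}$ is $0$ on it and $\infty$ elsewhere. Conditions (2.3) and (R1)–(R4) are immediate. For (R4′), given nonconstant $X$, let $Q'$ be the uniform density on $\{X>E[X]\}$. Then $\bar Q=\frac45+\frac15Q'$ belongs to $\bar{\mathcal Q}$ and has $E[X\bar Q]>E[X]$.

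In this example $h(\bar q,q)$ is $0$ when $0\le q\le\frac54\bar q$ and $\infty$ otherwise. For $Q\in\mathcal P_0$, therefore, $\mathcal K_0(Q)$ is $0$ if some $\bar Q\in\bar{\mathcal Q}$ dominates $\frac45Q$, and $\infty$ if none does. The densities dominating $\frac45Q$ are those of the form $\frac45Q+\frac15Q'$ with $Q'\in\mathcal P_0$, and $m(Q')$ ranges over the open interval $(0,1)$. Thus, on $\mathcal P_0$,

$$\mathcal K_0(Q)=\begin{cases}0&\text{if }m(Q)<\frac34,\\ \infty&\text{if }m(Q)\ge\frac34.\end{cases} \tag{4.5}$$

The uniform density $Q$ on $(\frac12,1)$ has $m(Q)=\frac34$, so $\mathcal K_0(Q)=\infty$. But $\mathcal K_0((1-\varepsilon)Q+\varepsilon)=0$ for every $\varepsilon\in(0,1)$, so $\mathcal K(Q)=0$.

## References

[1] Bartl, D., Drapeau, S., and Tangpi, L., "Computational aspects of robust optimized certainty equivalents and option pricing," arXiv:1706.10186, version of March 2019.

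[2] Ben-Tal, A., and Teboulle, M., "An old-new concept of convex risk measures: the optimized certainty equivalent," *Mathematical Finance* **17** (2007), 449–476.

[3] Grechuk, B., Malandii, A., Rockafellar, R. T., and Uryasev, S., "The risk quadrangle in optimization: an overview with recent results and extensions," arXiv:2603.27370 (2026).

[4] Maccheroni, F., Marinacci, M., and Rustichini, A., "Ambiguity aversion, robustness, and the variational representation of preferences," *Econometrica* **74** (2006), 1447–1498.

[5] Owari, K., "A robust version of convex integral functionals," arXiv:1305.6023, version of May 2015.

[6] Rockafellar, R. T., "Integrals which are convex functionals," *Pacific J. Mathematics* **24** (1968), 525–539.

[7] Rockafellar, R. T., *Convex Analysis*, Princeton University Press, 1970.

[8] Rockafellar, R. T., "Risk and utility in the duality framework of convex analysis," version of July 23, 2018, https://sites.math.washington.edu/~rtr/papers/rtr250-RiskUtility.pdf.

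[9] Rockafellar, R. T., and Royset, J. O., "Measures of residual risk with connections to regression, risk tracking, surrogate models, and ambiguity," *SIAM J. Optimization* **25** (2015), 1179–1208.

[10] Rockafellar, R. T., and Uryasev, S., "The fundamental risk quadrangle in risk management, optimization and statistical estimation," *Surveys in Operations Research and Management Science* **18** (2013), 33–53.

[11] Sun, J., Yang, X., Yao, Q., and Zhang, M., "Risk minimization, regret minimization and progressive hedging algorithms," arXiv:1705.00340.

[^1]: One inequality in (v3) is printed backwards in [8, (3.18)]. The proofs there take $v$ to be nondecreasing.

[^2]: As in [8], the supremum defines $\mathcal V(X)$ even when $v(X)\notin\mathcal L^2$, with the convention $\infty\cdot0=0$. Each expectation exists in $(-\infty,\infty]$ because $v(X)\bar Q\ge X\bar Q$, which is integrable.
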